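# A sharp threshold for the link removal penalty of MaxRank

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaxRank algorithm demotes spam by letting the random surfer remove hyperlinks, at a price proportional to a penalty factor $\gamma$. We ask whether raising $\gamma$ can only bring links back. For damping factor $\alpha$ and out-degrees at most $D$, this holds on every web graph if and only if $\alpha D\le 1$. As soon as $\alpha D>1$, the optimal removals can simulate rectifier networks with input $\gamma$. The MaxRank of a page in an $n$-page graph can then alternate between zero and a positive constant $2^{\Omega(n/\log n)}$ times. For $\alpha D>2$ we obtain the optimal order $2^{\Omega(n)}$. Deciding whether some penalty demotes a given page to zero takes polynomial time for $\alpha D\le1$ and is NP-complete otherwise. We also find the best shape of penalty, which moves the threshold from $1/D$ to about $1/\ln D$.

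## 1. Introduction

Link-based ranking algorithms have parameters that the search engine must choose. For PageRank [4], the main one is the damping factor $\alpha$, whose influence was analysed by Boldi, Santini and Vigna [3]. Bressan and Peserico [5] showed that tiny changes of $\alpha$ can reorder the top pages arbitrarily. Still, PageRank is a rational function of $\alpha$, and two pages of an $n$-page graph exchange places at most $n$ times.

MaxRank was introduced by Fercoq [10], building on work on PageRank optimization [6, 11, 14]. Its surfer pays for visiting spam and may remove hyperlinks, paying $\gamma$ times the fraction removed from the current page. Fercoq solves the problem for a fixed $\gamma$ in polynomial time, shows that nothing is removed when $\gamma$ is large, and takes $\gamma=4$ in his experiments. It is natural to hope that each link has a critical penalty, below which it is removed and above which it is kept. This would give a spam score for links that needs no choice of $\gamma$. We know of no earlier study of this question.

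The analogous property of restless bandits is Whittle's indexability [19], extended to several actions in [16]. With two actions it holds for discount factors below $1/2$ [1, Proposition 2]. Our positive results use the same kind of bound on the slope of the value function. On the negative side, regularization paths can be exponentially long for support vector machines [12] and for the Lasso [15]. For Markov decision processes, Etessami et al. [9, Theorem 2.1] give trade-off curves between two objectives with $n^{\Omega(\log n)}$ vertices, and Balaji et al. [2] simulate $(\max,+,-)$ circuits by value iteration. These constructions choose their numerical data or their actions freely. In MaxRank, clicks are uniform, every link can be removed, and one penalty governs all decisions.

In this paper we show that critical penalties always exist when $\alpha D\le1$, where $D$ bounds the out-degrees (Proposition 2). We determine exactly how far another shape of penalty can extend this range (Proposition 3). When $\alpha D>1$, we make MaxRank simulate rectifier networks on unweighted graphs with $2D$ spam pages and no other labels (Proposition 4). This gives exponentially many macroscopic changes of the MaxRank vector (Proposition 5) and a complexity dichotomy for tuning $\gamma$ (Proposition 6).

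For instance, with the usual $\alpha=0.85$, two outlinks per page and four spam pages already make tuning NP-complete. With 17 outlinks per page and the damping factor, spam cost and teleportation ratio of [10], a page can move between last place and a bounded rank $2^{\Omega(n)}$ times while $\gamma$ runs through $[3.99,4.01]$.

## 2. The MaxRank algorithm and its penalty path

We recall the model of [10]. The web graph has $n$ pages and $m$ links. Page $i$ points to a set $\mathcal F_i$ of $D_i$ pages, with $1\le D_i\le D$, and has an a priori cost $c'_i\in\mathbb R$. We fix $\alpha\in(0,1)$ and the size $N\in[n]$ of the teleportation set.

For $v\in\mathbb R^n$ and $J\neq\emptyset$, let $\bar v_J$ be the mean of $v$ over $J$, and put
$$\bar v_\emptyset=\mu=\min_{|I|=N}\bar v_I .$$
For $\gamma>0$, the *bias* is the unique solution of
$$v_i=\min_{J\subseteq\mathcal F_i}Q_i(J),\qquad Q_i(J)=c'_i+\gamma\,\phi_{D_i}(|J|)+\alpha\bar v_J, \tag{1}$$
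where $\phi_k(d)=(k-d)/k$. The right-hand side is an $\alpha$-contraction [10, Proposition 4].

A *policy* $\sigma=(I,(J_i)_i)$ specifies the teleportation set and the links kept. It is *optimal* if it attains all the minima above. The *MaxRank* $\pi$ is the invariant measure of the following walk under an optimal policy. At page $i$, the surfer clicks uniformly in $J_i$ with probability $\alpha$, and otherwise teleports uniformly to $I$. If $J_i=\emptyset$, he always teleports.

For rational data, $v$ is computable in polynomial time. Indeed, it maximizes $\sum_iv_i$ subject to $v_i\le Q_i(J)$ for all $i$ and $J$, and sorting gives a separation oracle for this linear program [10, 13].

Fixing a policy $\sigma$ turns (1) into a linear system, whose solution $v^\sigma\ge v$ is affine in $\gamma$. Set $V^\sigma=\overline{v^\sigma}_I+\sum_iv_i^\sigma$. A policy is optimal exactly when it minimizes $V^\sigma$. We call the kinks of the concave function $\min_\sigma V^\sigma$ the *breakpoints*. Between consecutive breakpoints the optimal policies do not change, and they remain optimal at both ends. For rational data, each breakpoint has polynomial encoding length, being the intersection of two lines $V^\sigma$.

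**Definition 1.** Let $J_i(\gamma)$ be the union of the minimizers of $Q_i$. The *penalty path* $\gamma\mapsto(J_i(\gamma))_i$ is *nested* if every $J_i(\gamma)$ is nondecreasing in $\gamma$.

Here is a path that is not nested. Take $\alpha=0.85$ and $N=1$. Pages $z$ and $b$, of costs $0$ and $1$, link to themselves. A trusted page $j$, of cost $-0.2$, links to $b$. A page $g$, of cost $0$, links to $j$ and $b$. For $0.2\le\gamma\le5$ we have $\mu=v_z=0$, $v_b=1+\gamma$ and $v_j=\gamma-0.2$, so
$$Q_g(\emptyset)=\gamma,\qquad Q_g(\{j\})=1.35\gamma-0.17,\qquad Q_g(\{j,b\})=0.85\gamma+0.34 .$$
The link to the trusted page is kept at $\gamma=0.4$, removed at $\gamma=1$, and kept at $\gamma=4$.

More generally, a *profile* is a family of strictly decreasing functions $\phi_k$ on $\{0,\dots,k\}$ with $\phi_k(0)=1$ and $\phi_k(k)=0$. We write $\Delta_d=\phi_k(d-1)-\phi_k(d)$. Unless stated otherwise, the profile is the linear one of MaxRank, for which $\Delta_d=1/k$. For $J\subsetneq G\subseteq\mathcal F_i$,
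$$Q_i(J)-Q_i(G)=\gamma\sum_{d=|J|+1}^{|G|}\Delta_d-\alpha\frac{|G\setminus J|}{|G|}\big(\bar v_{G\setminus J}-\bar v_J\big). \tag{2}$$

The algorithm of [10] keeps the links of smallest bias. We also need to know that it never separates equal biases.

**Proposition 1.** *Suppose that $(d+1)\Delta_{d+1}>(d-1)\Delta_d$ for $1\le d<D_i$, as holds for the linear profile. For any vector $v$, every minimizer of $Q_i$ is a sublevel set of $v$ on $\mathcal F_i$. In particular the minimizers form a chain, and $J_i(\gamma)$ is one of them.*

*Proof.* Let $J$ be a minimizer, $d=|J|$, $j\in J$ and $l\in\mathcal F_i\setminus J$. Comparing $J$ with $J\cup\{l\}$ gives $\alpha(v_l-\bar v_J)\ge\gamma(d+1)\Delta_{d+1}$. Comparing it with $J\setminus\{j\}$ gives $\alpha(v_j-\bar v_J)\le\gamma(d-1)\Delta_d$ if $d\ge2$, and this inequality is trivial if $d=1$. Hence $v_j<v_l$. ∎

## 3. Nested link removals

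Below the threshold, every link has a critical penalty and the whole path can be computed.

**Proposition 2.** *If $\alpha D\le1$, then for all costs and all $N$ the penalty path is nested and has at most $(m+1)n^2$ breakpoints. For rational data, the breakpoints and the path are computable in polynomial time.*

*Proof.* The linear profile satisfies, for every degree $k\le D$,
$$\Delta_1\ge\alpha,\qquad d\Delta_d\ge\frac{\alpha}{1-\alpha}\quad(2\le d\le k). \tag{3}$$
For the second inequality, note that $k\ge2$ forces $\alpha\le1/2$ and that $d/k\ge2\alpha$. Our proof of nestedness uses only (3) and Proposition 1.

Between breakpoints, let $(I,(J_i))$ be optimal and put $s=dv/d\gamma$ and $\bar s_\emptyset=\bar s_I=d\mu/d\gamma$. Then
$$s_i=\phi_{D_i}(|J_i|)+\alpha\bar s_{J_i},$$
so $0\le s\le1/(1-\alpha)$. Let $i$ maximize $s_i$. If $J_i\ne\emptyset$, then $s_i\le1-\alpha+\alpha s_i$, that is, $s_i\le1$. Otherwise $s_i=1+\alpha\bar s_I$. In both cases $s_j-\bar s_I\le1$ for all $j$.

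Now let $i$ be any page, $J\subset\mathcal F_i$, $j\in\mathcal F_i\setminus J$ and $d=|J|+1$. By (2), the derivative of $Q_i(J)-Q_i(J\cup\{j\})$ is
$$\Delta_d-\frac\alpha d\,(s_j-\bar s_J).$$
By (3) and the bounds on $s$, it is nonnegative both for $d=1$ and for $d\ge2$. Thus $Q_i(J)-Q_i(G)$ is nondecreasing in $\gamma$ whenever $J\subseteq G$.

The functions $Q_i(J)$ are continuous and piecewise affine, so $J_i(\gamma)$ changes at finitely many points. At such a point $\gamma'$, its left and right values are minimizers, hence subsets of $J_i(\gamma')$. Let $J$ be the right value. The difference $Q_i(J)-Q_i(J_i(\gamma'))$ vanishes at $\gamma'$ and is nondecreasing. So $J_i(\gamma')$ is still a minimizer just after $\gamma'$, and $J=J_i(\gamma')$. The path is therefore nested, and it changes at most $m$ times.

On an open interval where the path is constant, (1) gives $v=v^0+\gamma v^1+\mu(\gamma)v^2$ for fixed vectors $v^0,v^1,v^2$. Since $\mu=\min_\sigma\overline{v^\sigma}_I$ is concave, each $v_i-v_j$ is concave or convex there. Its zero set has at most two boundary points inside the interval. After at most $n(n-1)$ cuts, the order of the biases is constant on each part, so one policy is optimal throughout that part. This gives at most $m+(m+1)n(n-1)$ breakpoints.

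Finally, the method of Eisner and Severance [8] finds the kinks of a minimum of affine functions on an interval, using a number of evaluations linear in the number of pieces. Each evaluation is at an endpoint or at an intersection of two of the functions. Applied to the $V^\sigma$, on an interval with endpoints of polynomial length containing all breakpoints, it takes polynomial time. ∎

One may try to extend this range by changing the shape of the penalty. The next proposition gives the exact limit. Let $H_D=1+\frac12+\dots+\frac1D$.

**Proposition 3.** *There is a profile whose penalty paths are nested for all graphs of out-degree at most $D$, all costs and all $N$ if and only if*
$$\alpha(H_D-1)\le(1-\alpha)^2 .$$

*Proof.* If the inequality holds, take $\Delta_d=\alpha/((1-\alpha)d)$ for $2\le d\le k$. Then $\Delta_1=1-\frac{\alpha}{1-\alpha}(H_k-1)\ge\alpha$. Both (3) and the hypothesis of Proposition 1 hold, so the preceding proof applies.

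Conversely, we show that nestedness forces (3) for $k=D$. Summing over $d$ then gives $1\ge\alpha+\frac\alpha{1-\alpha}(H_D-1)$, as required.

Take $N=1$ and $\gamma$ near $1$. Let $b_1,\dots,b_D$ link to themselves and have costs so large that every link to them is removed. Let $j$ link only to $b_1$, so that $v_j=c'_j+\gamma+\alpha\mu$. Let $g$ be a page of large cost with no inlinks.

Suppose that $\Delta_1<\alpha$. Add a page $z$ of cost $0$ linking to itself, let $g$ link to $j,b_1,\dots,b_{D-1}$, and set $c'_j=\Delta_1/\alpha-1$. Then $\mu=v_z=0$ and
$$Q_g(\emptyset)-Q_g(\{j\})=(\gamma-1)(\Delta_1-\alpha).$$

Suppose instead that $d\Delta_d<\alpha/(1-\alpha)$ for some $d\ge2$. Add a set $Z$ of $d-1$ pages like $z$, and a page $r$ linking only to $b_1$. Let $g$ link to $Z$, $j$ and $b_1,\dots,b_{D-d}$. Choose $c'_r$ and $c'_j$ so that $v_r=-\Delta_1$ and $v_j=d\Delta_d/\alpha$ at $\gamma=1$. Then $\mu=v_r=(c'_r+\gamma)/(1-\alpha)$, and $v=0$ on $Z$. Only $Z$ and $Z\cup\{j\}$ can minimize $Q_g$. In particular, the empty set is excluded because $1-\alpha\Delta_1>\phi_D(1)$. We have
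$$Q_g(Z)-Q_g(Z\cup\{j\})=(\gamma-1)\Big(\Delta_d-\frac{\alpha}{d(1-\alpha)}\Big).$$

In either case the link from $g$ to $j$ is kept just before $\gamma=1$ and removed just after. ∎

The best threshold is thus asymptotic to $1/\ln D$. For $D\ge2$ it never exceeds $1/2$, so no profile guarantees nested paths at $\alpha=0.85$.

## 4. The simulation of rectifier networks

We return to the linear profile and assume $\alpha D>1$. Fix rational numbers
$$\alpha<\gamma_0<\gamma_1<\frac{\alpha}{1-\alpha+1/D}. \tag{4}$$
Such numbers exist precisely because $\alpha D>1$. For $\gamma\in[\gamma_0,\gamma_1]$ put $x=(\gamma-\gamma_0)/(\gamma_1-\gamma_0)$. Constants may depend on $\alpha,D,\gamma_0,\gamma_1$.

**Definition 2.** A *network* has inputs $1$ and $x$, forming layer $0$, and $K\ge2$ units in further layers. Unit $k$ computes $f_k=\sum_lw_{kl}y_l$ from the outputs $y_l$ of the preceding layer, and outputs $y_k=\max(f_k,0)$. The weights are integers with $\sum_l|w_{kl}|\le5$. One unit, denoted $*$, is distinguished.

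**Proposition 4.** *There is a constant $\kappa>0$ with the following property. For every network and every $N\ge1$, there is a web graph with $N+O(K\log K)$ pages and out-degrees at most $D$, in which $2D$ pages have cost $1$ and all others have cost $0$. It has a link attached to each unit, and a page $i^*$, such that for every $\gamma\in[\gamma_0,\gamma_1]$ and every optimal policy:*

1. *the link attached to $k$ is kept if $f_k(x)\ge2^{-K}$, and removed if $f_k(x)\le-2^{-K}$;*
2. *$\pi_{i^*}\ge\kappa$ if $f_*(x)\ge2^{-K}$, and $\pi_{i^*}=0$ if $f_*(x)\le-2^{-K}$.*

*If $\alpha D>2$, then $N+O(K)$ pages suffice. The graph can be padded to any larger size. For rational $\alpha$, it can be built in time polynomial in its size.*

The idea is as follows. A page with $D-1$ links to spam is indifferent about its last link when the bias of the target exceeds $\mu$ by
$$U=\frac{\gamma}{\alpha D}.$$
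Since $U<\gamma$, a chain of pages can charge penalties totalling almost exactly $U$ without making the surfer leave it. The page is then nearly indifferent for all $\gamma$ at once, and small signals decide its choice. However, $\mu$ itself depends on all these choices. We therefore let the chain end in a near copy of the structure that determines $\mu$. The common terms cancel, and the differences supply weights of either sign.

*Proof.* We first build a graph with parallel links and a distinguished page $r$, the *root*. Each page has one prescribed set of kept links, except for the *gates*, which have two. Let $v$ solve (1) with the minimum restricted to the prescribed sets and with $\mu$ replaced by $v_r$. This system is still a contraction, and
$$0\le v\le B:=\frac{1+\gamma_1}{1-\alpha}.$$
Step 4 removes the parallel links and shows that $v$ is the true bias.

Put $E=\gamma+\alpha v_r$. By (4), we can fix a rational $\epsilon\in(0,1/2)$ such that on $[\gamma_0,\gamma_1]$,
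$$(1+2\epsilon)U<\gamma,\qquad \alpha+\epsilon U<\gamma,\qquad \alpha\big(1+\gamma-(1+2\epsilon)U\big)>\gamma . \tag{5}$$
Then fix $h_0$ with $\alpha^{h_0}B\le\epsilon U$ on this interval.

**Step 1: elementary pages.** A spam page $b$ links to itself, and a page $e$ links to $b$. Both remove their link, so $v_b=1+E$ and $v_e=E$.

Write $\langle p_1,\dots,p_d\rangle$ for a new page that links to $p_1,\dots,p_d$ and keeps all its links. For $0\le a<D$, write $\tau_a(p)$ for a new page with $a$ links to $b$, which it removes, and $D-a$ links to $p$, which it keeps. Thus
$$v_{\tau_a(p)}=\alpha(aU+v_p).$$

Let $q=\tau_0^{h_0}(e)$, so that $v_q\le\epsilon U$. A second spam page $b'$ has one link, to $q$, and keeps it. Pages $b$ and $b'$ have cost $1$, and all others have cost $0$. The pages $o=\tau_0\tau_0(q)$, $o'=\tau_0(b')$ and $o''=\tau_0\tau_1(q)$ satisfy
$$v_{o'}-v_o=\alpha,\qquad v_{o''}-v_o=\alpha\gamma/D. \tag{6}$$

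For some integer $C\ge1$, both $C$ and $Cx$ are integer combinations of $1$ and $\gamma/D$. We prepend a layer that computes them, which multiplies every $f_k$ by $C$. The network now has inputs $1$ and $\gamma/D$ and at most $K+1$ layers of units. It satisfies $\sum_l|w_{kl}|\le W$ for a constant $W$.

**Step 2: a chain that charges $U$.** We use a shifted form of Rényi's expansion in base $1/\alpha$ [17]. Given $\xi_0\in[\epsilon,\alpha D)$, define digits and remainders by
$$a_t=\lfloor\xi_{t-1}/\alpha-\epsilon\rfloor,\qquad \xi_t=\xi_{t-1}/\alpha-a_t\qquad(t\ge1).$$
Then $0\le a_t<D$ and $\epsilon\le\xi_t<1+\epsilon$. A zero digit multiplies the remainder by $1/\alpha$, so runs of zeros have length bounded in terms of $\alpha$ and $\epsilon$. In the chain $\tau_{a_1}\cdots\tau_{a_h}(p)$, the page at distance $t$ from the head has value
$$\xi_tU+\alpha^{h-t}(v_p-\xi_hU). \tag{7}$$

Take $\xi_0=1$. Not all digits equal $D-1$, because $(D-1)\alpha/(1-\alpha)>\xi_0$. Fix $t_0$ with $d:=D-a_{t_0}\ge2$. For a large constant $h>\max(t_0,h_0)$, put
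$$\zeta=\frac{(d-1)\alpha^{t_0}\xi_{t_0}+\alpha^h\xi_h}{(d-1)(\alpha^{t_0}-\alpha^h)} .$$
As $h$ grows, $\zeta$ tends to $\xi_{t_0}$ from above, so we may assume $\zeta<\min(\xi_{t_0}+\epsilon,\,1+\epsilon)$. Step 4 imposes one more lower bound on $h$, independent of the network.

Let $u$ be the head of the chain that ends in $q$ and has the first $L$ digits of $\zeta$. The length $L$ is chosen in Step 3. By (7), all values on this chain are below $(1+\epsilon)U$, and
$$0\le\zeta U-v_u\le2\alpha^LU.$$
This is the only long chain, and all gates will share it.

For a page $p$ with $v_p\le\epsilon U$, we define two pages.

- $A(p)$ is the head of $\tau_{a_1}\cdots\tau_{a_h}(p)$, modified at the page with digit $a_{t_0}$. At this *branching page*, $d-1$ of the $d$ kept links are redirected to $u$.
- $R(p)=\tau_0^{h-1}(\langle p,u,\dots,u\rangle)$, with $d-1$ links to $u$.

Their values are
$$v_{A(p)}=\xi_0U+\frac{\alpha^h}{d}(v_p-\xi_hU)+\frac{d-1}{d}\alpha^{t_0}(v_u-\xi_{t_0}U),\qquad v_{R(p)}=\frac{\alpha^h}{d}\big(v_p+(d-1)v_u\big).$$
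The same computation shows that the page at distance $t$ along the chain of $A(p)$ has value at most $(\xi_t+\epsilon)U$. By the choice of $\zeta$,
$$\Big|v_{A(p)}-v_{R(p')}-\xi_0U-\frac{\alpha^h}{d}(v_p-v_{p'})\Big|\le2\alpha^LU. \tag{8}$$

**Step 3: gates and weights.** Each unit $k$ gets a gate $g_k$, with $D-1$ links to $b$ and one link to a page $j_k$ defined below. The latter is the link attached to $k$. The prescribed sets are $\emptyset$ and $\{j_k\}$. Put
$$\hat f_k=Q_{g_k}(\emptyset)-Q_{g_k}(\{j_k\})=\alpha(U+v_r-v_{j_k}).$$

We represent each output by a difference $\hat y_l=v_{l^+}-v_{l^-}$ between two pages. For a unit, take $(k^+,k^-)=(e,g_k)$, which gives $\hat y_k=\max(\hat f_k,0)$. For the inputs, take $(o',o)$ and $(o'',o)$, which gives $\hat y_l=\alpha y_l$ by (6).

Given a list $\Lambda$ of $2^\nu$ pages, build a complete binary tree over it, joining subtrees $p$ and $p'$ by the page $\langle e,\langle p,p'\rangle\rangle$. Let $T(\Lambda)$ be its top, and put
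$$M(\Lambda)=\tau_0^{h_0}(\langle g_*,T(\Lambda)\rangle).$$
Then $v_{M(\Lambda)}\le\epsilon U$. Up to a term common to all lists of this length, $v_{M(\Lambda)}$ equals $\frac12\alpha^{h_0+1}(\alpha^2/4)^\nu\sum_{p\in\Lambda}v_p$.

Let $\Lambda$ contain $W$ entries $l^+$ and $W$ entries $l^-$ for each unit or input $l$. Pad it with $e$ to length $2^\nu=O(K)$. Form $\Lambda_k$ from $\Lambda$ as follows. If $w_{kl}>0$, change $w_{kl}$ of the entries $l^+$ to $l^-$. If $w_{kl}<0$, change $|w_{kl}|$ of the entries $l^-$ to $l^+$. Complete the graph by setting
$$r=R(M(\Lambda)),\qquad j_k=A(M(\Lambda_k)).$$
As in path copying [7], $T(\Lambda_k)$ shares its unchanged subtrees with $T(\Lambda)$, so it needs only $O(\log K)$ new pages.

By (8),
$$\Big|\hat f_k-\eta\sum_lw_{kl}\hat y_l\Big|\le\gamma_1\alpha^L,\qquad \eta=\frac{\alpha^{h+h_0+2}}{2d}\Big(\frac{\alpha^2}{4}\Big)^{\nu}.$$
We have $\eta W\le1$, and $y\mapsto\max(y,0)$ is 1-Lipschitz and positively homogeneous. Induction on the layer $\ell$ of $k$ therefore gives
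$$|\hat f_k-\alpha\eta^\ell f_k|\le\ell\gamma_1\alpha^L .$$
Choose $L$ with $(K+1)\gamma_1\alpha^L<\alpha\eta^{K+1}2^{-K}$. Then $\hat f_k$ has the sign of $f_k$ whenever $|f_k|\ge2^{-K}$. Since $\eta\ge K^{-O(1)}$, we can take $L=O(K\log K)$.

**Step 4: the prescribed choices are optimal.** We first locate the smallest value. Consider a page outside the chain of $h$ pages that defines $r$. From it, at most $h_1$ kept links lead to a page that removes a link, where $h_1$ is independent of $h$, $L$ and the network. This follows from the bound on runs of zeros and from the links to $e$ and $g_*$ in the trees.

Each such page therefore has value at least $(\alpha/D)^{h_1}\gamma_0/D$. Take $h$ so large that $\alpha^hB$ is below this number. We have $0<v_r\le\alpha^hB$, and the other pages of the root chain have values $v_r/\alpha^t>v_r$. So $r$ is the unique minimizer of $v$.

Now replace $r$, which has no inlinks, by $N$ copies, and every other page by $D$ copies. If $p$ had $a$ links to $p'\neq p$, let each copy of $p$ link to the first $a$ copies of $p'$. Arrange the copies of $b$ in a cycle. The result is a simple graph, and we give each copy the value of its original. Then $\mu=v_r$, and the copies of $r$ form the only minimizing set $I$. Further copies of $e$ can serve as padding.

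Next, every page of cost $0$ has value at most $E$, with strict inequality except possibly for $e$ and the gates. On the chains of $u$ and $j_k$, and at $\tau_1(q)$, the values are below $(1+2\epsilon)U<\gamma$. Also $v_{o'}\le\alpha+\epsilon U<\gamma$. Every remaining page of cost $0$, other than $e$ and the gates, keeps all its links and points only to pages of cost $0$. Its value is thus at most $\alpha$ times the largest value among these pages. This proves the claim. It follows that two pages of cost $0$ differ in value by at most $E-\mu\le\gamma$.

We can now check (1). By (5) and $v_r\le\epsilon U$, we have $\alpha(1+E)>E$, so $b$ and $e$ strictly prefer to remove their link. Since $\alpha v_q<E$, page $b'$ strictly prefers to keep its link. At any other page $i$, let $G$ be the set of links that do not lead to copies of $b$. By Proposition 1 we need only consider sublevel sets.

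- If $G\ne\mathcal F_i$, the only sublevel set not contained in $G$ is $\mathcal F_i$. Here $\bar v_G\le(1+2\epsilon)U$, so (2) and (5) give $Q_i(G)<Q_i(\mathcal F_i)$. This settles the gates.
- At the other pages, $Q_i(G)<E=Q_i(\emptyset)$.
- A nonempty sublevel set $J\subsetneq G$ exists only at pages $\langle\cdots\rangle$ and at branching pages. At the former, $|G|=D_i$ and values in $G$ differ by at most $\gamma$. At the latter, $D_i=D$, $|G|\ge2$, and values in $G$ differ by less than $2U$. In both cases (2) gives $Q_i(J)>Q_i(G)$.

Thus $v$ is the bias and every minimizer is a prescribed set. With Step 3, this proves assertion 1.

Let $i^*$ be the first copy of $j_*$. It is not in $I$, and only the copies of $g_*$ link to it. So $\pi_{i^*}=0$ when $\hat f_*<0$. When $\hat f_*>0$, a surfer who starts at a root and makes $h+h_0+2$ consecutive clicks reaches $i^*$ with probability at least $1/(2D)$. Assertion 2 follows with $\kappa=(1-\alpha)\alpha^{h+h_0+2}/(2D)$.

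For rational $\alpha$, the digits are computed with rationals of $O(L)$ bits, so the construction takes polynomial time.

**Step 5: the case $\alpha D>2$.** Here a gate can compare two of its own links, and the large trees are unnecessary. Require also $2+\epsilon<\alpha D$, and perform Step 2 with $\xi_0=2$. The inequality $(D-1)\alpha/(1-\alpha)>\xi_0$ still holds.

For each unit $k$, take two lists $\Lambda'_k$ and $\Lambda_k$ of constant length $2^\nu\ge W$. If $w_{kl}>0$, put $w_{kl}$ entries $l^+$ in $\Lambda'_k$ and as many entries $l^-$ in $\Lambda_k$. If $w_{kl}<0$, do the reverse with $|w_{kl}|$ entries. Pad with $e$, and set $r_k=R(M(\Lambda'_k))$ and $j_k=A(M(\Lambda_k))$.

The gate $g_k$ now has $D-2$ links to $b$ and one link to each of $r_k$ and $j_k$. Its prescribed sets are $\{r_k\}$ and $\{r_k,j_k\}$. Put $(k^+,k^-)=(\tau_{D-1}(r_k),g_k)$ and
$$\hat f_k=Q_{g_k}(\{r_k\})-Q_{g_k}(\{r_k,j_k\})=\frac\alpha2\,(2U+v_{r_k}-v_{j_k}).$$
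Again $\hat y_k=\max(\hat f_k,0)$, and the estimates of Step 3 hold with $\eta/2$ in place of $\eta$. This factor is now constant, so $L=O(K)$ suffices.

Take $r=\tau_0^{h'}(g_*)$. The argument of Step 4 shows that $r$ is the unique minimizer of $v$ for a large constant $h'$, chosen after $h$. We have $v_{r_k}\le\epsilon U$ and $v_{j_k}\le(2+\epsilon)U<\gamma$, and (8) gives $v_{r_k}<v_{j_k}$ once $L$ exceeds a constant. At a gate, $\{r_k\}$ beats $\emptyset$ because $Q_{g_k}(\{r_k\})=v_{k^+}<\gamma$. Also $\{r_k,j_k\}$ beats the full set by (5), since its mean is at most $(1+\epsilon)U$.

The other checks of Step 4 are unchanged, and we may take $\kappa=(1-\alpha)\alpha^{h'+1}/2$. ∎

## 5. Penalty tuning and PageRank demotion

We apply Proposition 4 to the iterated tent map, the standard source of oscillation in rectifier networks [18]. Define
$$\psi_1=2x-1,\qquad\psi_{l+1}=1-2|\psi_l| .$$
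These functions need three units per layer, with outputs $1$, $\max(\psi_l,0)$ and $\max(-\psi_l,0)$.

**Proposition 5.** *Let $\alpha D>1$, let $\gamma_0,\gamma_1$ satisfy (4), and fix $\rho<1$. For every large $n$ and every $1\le N\le\rho n$, there is an $n$-page graph with out-degrees at most $D$ and costs in $\{0,1\}$ that has the following property.*

*Along an increasing sequence of $2^{\Omega(n/\log n)}$ penalties in $[\gamma_0,\gamma_1]$, one link is alternately removed and kept, and the MaxRank of its target is alternately $0$ and at least $\kappa$. This holds for all optimal policies.*

*If $\alpha D>2$, the sequence has length $2^{\Omega(n)}$, which is optimal up to the constant in the exponent.*

*Proof.* By induction, $\psi_k$ takes the values $-1$ and $1$ alternately at the multiples of $2^{1-k}$ in $[0,1]$, and is affine between them. Apply Proposition 4 with $K=3k$ and $f_*=\psi_k$. As $n-N\ge(1-\rho)n$, we can take $k=\Omega(n/\log n)$, or $k=\Omega(n)$ if $\alpha D>2$.

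For the upper bound, there are at most $2^{(D+1)n}$ policies, and each is optimal on an interval. ∎

A page with MaxRank at least $\kappa$ is among the top $1/\kappa$ pages. For $\alpha=0.85$ and $D=17$, condition (4) allows any interval in $(0.85,\,4.07)$. Taking $N=\lfloor0.89n\rfloor$ gives the example in the introduction.

The same threshold governs the complexity of tuning. An instance of the *demotion problem* consists of a graph of out-degree at most $D$, rational costs, the number $N$, a page $i^*$, and a closed interval of positive penalties with rational endpoints. The question is whether some penalty in the interval has an optimal policy with $\pi_{i^*}=0$.

**Proposition 6.** *Fix $D$ and a rational $\alpha\in(0,1)$. The demotion problem is solvable in polynomial time if $\alpha D\le1$, and is NP-complete if $\alpha D>1$.*

*In the second case, it remains NP-hard for costs in $\{0,1\}$ and any fixed interval satisfying (4), even under the promise that negative instances have $\pi_{i^*}\ge\kappa$ throughout the interval.*

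*Proof.* A given rational $\gamma$ can be tested in polynomial time. Compute $v$ and keep the smallest minimizer at each page, which exists by Proposition 1. Let $Z$ be the set of pages from which $i^*$ cannot be reached along kept links. Demotion is possible exactly when some minimizing $I$ lies in $Z$. This means that $|Z|\ge N$ and that the $N$ smallest biases in $Z$ have mean $\mu$.

It suffices to test the left endpoint of the interval and the breakpoints within it. These have polynomial length, so the problem is in NP. For $\alpha D\le1$, Proposition 2 lists them in polynomial time.

For hardness we encode truth assignments in one real number by tent maps. This device is known in the study of neural networks, see [20] and the references there. Consider a 3-CNF formula in $k$ variables. Give the two literals of variable $l$ the values $\max(\psi_l,0)$ and $\max(-\psi_l,0)$. Let $\Phi(x)\ge0$ be the minimum, over the clauses, of the sum of the values of their literals. If $\Phi(x)>0$, the signs of the $\psi_l(x)$ give a satisfying assignment.

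Conversely, let signs $\varepsilon_1,\dots,\varepsilon_k$ satisfy the formula. Put $\theta_{k+1}=0$ and $\theta_l=\varepsilon_l(1-\theta_{l+1})/2$. For $l\le k$, the number $\theta_l$ is an odd multiple of $2^{l-k-1}$ in $(-1,1)$ with sign $\varepsilon_l$. At $x=(1+\theta_1)/2$ we have $\psi_l(x)=\theta_l$, so $\Phi(x)\ge2^{-k}$.

A network of polynomial size computes $f_*=1-2^{k+1}\Phi$. It uses the identity $\min(a,b)=a-\max(a-b,0)$, repeated doubling, and units that copy nonnegative outputs to the next layer. Apply Proposition 4 with $N=1$. If the formula is unsatisfiable, then $f_*\equiv1$ and $\pi_{i^*}\ge\kappa$ throughout the interval. If it is satisfiable, then $f_*\le-1$ at some penalty, where $\pi_{i^*}=0$. ∎

These lower bounds concern exact optimal policies on constructed graphs. The changes in MaxRank are of constant size, but the bias differences that cause them are exponentially small, so we make no claim about typical crawls. We also leave open the lower bounds for $N=n$, and whether the factor $\log n$ in Proposition 5 is needed when $1<\alpha D\le2$.
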